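# What does the naïve GMM estimator of a latent group structure estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear panel model with endogenous regressors and latent groups, one may minimize the GMM objective function jointly over coefficients and group memberships. Choi and Okui (2024) show that the limit of this function can have infinitely many zeros. We show that, under over-identification, the estimator nevertheless has an explicit asymptotic theory. Every estimated group coefficient converges to the average of the true coefficients, and the estimates differ from one another by a term of exact order $N^{-1/4}$. This holds in both short and long panels. With one regressor we derive the limit distribution, subject to a nondegeneracy condition when more than two groups are fitted. In a Gaussian design, the reported heterogeneity is asymptotically proportional to the fourth root of the full-sample Sargan statistic. When three or more groups are allowed, the estimator uses exactly three, whatever the true number.

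## 1 Introduction

This paper studies an estimator whose objective function does not identify its parameter. The setting is a linear panel model with instrumental variables (IVs), in which the coefficients differ across unobserved groups. The estimator, called naïve by Choi and Okui (2024), chooses coefficients and memberships to minimize the sum of the group-specific generalized method of moments (GMM) objective functions.

Choi and Okui explain why this procedure should not be used. With as many IVs as regressors, every assignment of units fits exactly. With more IVs, infinitely many assignments fit in the limit, for instance whenever the first stage is homogeneous. The second result leaves a question open. An over-identified sample has no exact fit, so the minimization does make a choice. Which zero of the limit does it approach, and what do the reported differences between groups measure?

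We first show that the estimator approaches the zero at which all groups are alike. Each estimated group contains an equal share of each true group, and each estimated coefficient converges to the average true coefficient. The estimates nonetheless remain a distance of order $N^{-1/4}$ apart, where $N$ is the number of units. A long time dimension changes neither conclusion. If empty groups are permitted and at least three groups are allowed, exactly three are used.

We then obtain the limit distribution for one regressor. The standard deviation of the estimated coefficients is asymptotically $N^{-1/4}$ times the fourth root of a quadratic form in the full-sample over-identifying moments. With three or more groups, a term of still smaller order determines how the estimates are arranged. Unless that term vanishes, all but one of them coincide on the $N^{-1/4}$ scale.

Two forces produce these results. The best fits are found where assignments are most numerous, namely among those that resemble coin tossing. This draws the group coefficients together. Equal coefficients cannot fit well, however, because the group moments then add up to the full-sample moment, which no reassignment changes. To absorb its sampling error, the groups must differ both in their coefficients and in their first stages. The product of the two standardized differences must be of order $N^{-1/2}$.

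### Related literature

The closest work is Theorem 3 of Choi and Okui (2024), which exhibits zeros of the limit objective function. It builds on Hall, Han, and Boldea (2012), who show that GMM estimates break fractions inconsistently. Su, Shi, and Phillips (2016) note difficulties with pooling moments over units and use unit-specific moments instead. Least squares clustering is much better understood (Bonhomme and Manresa, 2015), including inference without group separation (Akgun and Okui, 2025). We know of no earlier rate or limit distribution for the estimator studied here.

Estimators of unidentified parameters often have random limits (Phillips, 1989; Stock and Wright, 2000; Khan, Komarova, and Nekipelov, 2026). Here the limit is a constant. The rate $N^{-1/4}$ is familiar from second-order identification (Sargan, 1983; Dovonon and Renault, 2013), where the population objective function has an isolated zero. Schennach (2014) uses entropy deliberately to handle latent variables in moment conditions. In our problem it enters through the number of assignments.

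Our techniques come from random number partitioning. Karmarkar, Karp, Lueker, and Odlyzko (1986) use the second moment method to show that random numbers can be split with an exponentially small imbalance. Costello (2009) and Turner, Meka, and Rigollet (2020) treat vectors, and Kallus (2018) gives related results for experimental design. We also borrow weighted second moments (Achlioptas and Peres, 2004), counting by exponential tilting (Barvinok and Hartigan, 2010), and sums of maximized likelihoods (Shtarkov, 1987). The new difficulty is that the group sums must lie near a curved set that the perfectly balanced split misses. Locating the minimizer requires the logarithm of the optimal value up to an error $o_p(N^{1/4})$.

**Organization of the paper.** Section 2 sets out the model. Section 3 relates the fit of an assignment to its information content. Section 4 contains the main results, and Section 5 works out an example. Section 6 concludes. Proofs are in the Appendix.

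## 2 Model

For $i=1,\dots,N$ and $t=1,\dots,T$, let
$$y_{it}=x_{it}'\beta^0_{g_i^0}+u_{it},\qquad E[z_{it}u_{it}]=0 .$$
There are $d$ regressors and $m$ IVs, with $q=m-d\ge1$. The memberships $g_i^0\in\{1,\dots,G^0\}$ are nonrandom, and true group $j$ has $N_j$ units. The moments of unit $i$ form the matrix
$$w_i=(a_i,B_i)=\frac1T\sum_{t=1}^T z_{it}(y_{it},x_{it}'),$$
which we also regard as a vector in $\mathbb R^r$, $r=m(d+1)$. Write $v(\beta)=(1,-\beta')'$, so that $w_iv(\beta)=a_i-B_i\beta$. For an assignment $\gamma=(g_i)_{i\le N}$, let $S_g(\gamma)=\sum_{g_i=g}w_i$.

The objective function in equation (3) of Choi and Okui (2024) is, up to scale,
$$\sum_g\{S_g(\gamma)v(\beta_g)\}'\hat W_g\{S_g(\gamma)v(\beta_g)\}. \tag{1}$$
The weighting matrices may depend on the data and on $\gamma$. We require only that their eigenvalues lie in $[N^{-C},N^C]$ with probability approaching one (w.p.a.1).

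The *naïve estimator* minimizes (1) over all coefficients and all $\gamma\in\{1,\dots,G\}^N$. The *$k$-group estimator* minimizes it over assignments with exactly $k$ nonempty groups, labeled $1,\dots,k$. Let $Q(\beta,\gamma)$ denote (1) with identity weights, and let $Q_k$ be its minimum over coefficients and $k$-group assignments. Any $k$-group estimator satisfies $Q(\hat\beta,\hat\gamma)\le N^{2C}Q_k$ w.p.a.1.

Below, $c$ and $C$ are positive constants that may change from line to line. A bar denotes an average over units, and $\bar E=N^{-1}\sum_iE$. The integers $m,d,G^0,G,k$ are fixed.

**Assumption 1.**

(a) $N_j\ge cN$ for all $j$, and $T=o(N)$.

(b) The $w_i$ are independent, and identically distributed within true groups. In group $j$, $Ew_i=\Theta_j=(M_j\beta_j^0,M_j)$, which does not depend on $N$.

(c) $e_i=\sqrt T(w_i-\Theta_{g_i^0})$ has a density on $\mathbb R^r$ bounded by $C$, and $E\|e_i\|^6\le C$.

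The panel length may be fixed or growing. Serial dependence is restricted only through (c). That condition requires continuously distributed moments, so intercepts and unit effects should be removed beforehand by a within or difference transformation.

Let $M=\bar EB_i$, and let $\beta^*=N^{-1}\sum_i\beta^0_{g_i^0}$ be the average coefficient.

**Assumption 2.**

(a) $(M_j-M_l)(\beta^0_{j'}-\beta^0_{l'})=0$ for all $j,l,j',l'$.

(b) The smallest singular value of $M$ is at least $c$.

(c) Either $T$ is bounded, or $M_j=M$ for all $j$ and the $\beta_j^0$ are not all equal.

For two true groups, (a) is exactly the condition under which Choi and Okui prove that identification fails. It implies
$$\bar E[w_i]v(\beta^*)=\sum_j\frac{N_j}NM_j(\beta_j^0-\beta^*)=M_1\sum_j\frac{N_j}N(\beta_j^0-\beta^*)=0 .$$
With one regressor and distinct true coefficients, (c) follows from (a).

## 3 A very good fit requires an uninformative assignment

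Consider a multinomial logit regression of the assigned label $g_i$ on $w_i$ and the true-group dummies. Let $\mathcal L(\gamma)$ be the supremum of its likelihood. For a $k$-group assignment, $k^{-N}\le\mathcal L(\gamma)\le1$, and small values mean that the labels are hard to predict.

**Theorem 1.** *Under Assumption 1 there is a constant $C$ such that, w.p.a.1, every $k$-group assignment $\gamma$ and every $\beta$ satisfy*
$$\frac{kq}2\log Q(\beta,\gamma)\ \ge\ \log\mathcal L(\gamma)-C\log N .$$

The true assignment has $\mathcal L=1$, so its objective value is at least a fixed negative power of $N$. More generally, let $I(\gamma)$ be the empirical mutual information between $\gamma$ and the true assignment. Using only the dummies in the logit gives
$$I(\gamma)\le\log k+\frac{kq}{2N}\log Q(\beta,\gamma)+\frac{C\log N}N .$$
This inequality applies to the output of any algorithm. The lower the objective value, the less the assignment can reveal about the true groups.

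## 4 Asymptotic behavior of the estimator

### 4.1 Rate of convergence

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $k\ge2$. Any $k$-group estimator satisfies the following.*

*(a) $\frac{kq}2\log Q_k=-N\log k+O_p(\sqrt N)$.*

*(b) $N_j^{-1}\#\{i:g_i^0=j,\ \hat g_i=g\}=1/k+O_p(N^{-1/4})$ for all $j$ and $g$.*

*(c) $\hat\beta_g=\beta^*+O_p(N^{-1/4})$ for all $g$.*

*(d) $N^{1/4}\max_{g,h}\|\hat\beta_g-\hat\beta_h\|$ is bounded away from zero in probability.*

By (b), the classification is asymptotically no better than a random one, even when $T$ is large enough for other methods to classify every unit correctly. By (d), the estimated differences look increasingly significant when compared with standard errors of order $N^{-1/2}$. For bounded $T$, this happens even when there is only one true group.

### 4.2 Number of groups

Part (a) says that $Q_k^{q/2}$ is roughly $\exp(-N\log k/k)$. Over the positive integers, $\log k/k$ is largest at three.

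**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $G\ge2$. W.p.a.1 the naïve estimator has exactly $\min(G,3)$ nonempty groups. It is therefore a $k$-group estimator with $k=\min(G,3)$.*

### 4.3 Limit distribution

Let $M^+=(M'M)^{-1}M'$, and let the columns of $R$ be an orthonormal basis of the null space of $M'$. The full-sample over-identifying moments are
$$\zeta=\sqrt{NT}\,R'(\bar a-\bar B\beta^*)\in\mathbb R^q .$$
This vector has mean zero and a variance bounded above and below. By Lyapunov's theorem, $\operatorname{Var}(\zeta)^{-1/2}\zeta\to_d\mathcal N(0,I_q)$. In particular, $\|\zeta\|$ and $1/\|\zeta\|$ are $O_p(1)$.

Now let $d=1$ and define
$$U_i=M^+(a_i-B_i\beta^*),\quad U_{\perp i}=\sqrt TR'(a_i-B_i\beta^*),\quad V_i=M^+B_i-1,\quad V_{\perp i}=\sqrt TR'B_i .$$
Write the linear projections on $U_{\perp i}$ under $\bar E$ as
$$U_i=\Gamma_1U_{\perp i}+\tilde U_i,\qquad V_{\perp i}=\Gamma_2U_{\perp i}+\tilde V_{\perp i}.$$
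Let $\Omega$ be the second moment matrix of $(\tilde U_i,\tilde V_{\perp i}')'$ under $\bar E$, and set
$$\Omega^{-1}=\begin{pmatrix}\alpha&\rho'\\ \rho&A\end{pmatrix},\qquad s=\left(\frac{\zeta'A\zeta}\alpha\right)^{1/4},\qquad \eta=\rho+\frac{A\zeta}{s^2}.$$

The number $s$ determines the spread of the estimates. Their arrangement depends on
$$\chi=\eta'\left\{\frac{\Gamma_1\zeta}s\,\zeta+s\,\Gamma_2\zeta-\bar E[V_i\phi_i]\,\zeta\right\}+\frac16\bar E\phi_i^3,
\qquad \phi_i=(s,\zeta'/s)\,\Omega^{-1}\begin{pmatrix}\tilde U_i\\ \tilde V_{\perp i}\end{pmatrix},$$
where $\zeta$ is held fixed in the expectations.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, $d=1$, and $k\ge2$. For a $k$-group estimator, put $\hat b_g=N^{1/4}(\hat\beta_g-\beta^*)$.*

*(a) We have $k^{-1}\sum_g\hat b_g=o_p(1)$ and $k^{-1}\sum_g\hat b_g^2=s^2+o_p(1)$. In particular, for $k=2$ and after relabeling,*
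$$(\hat b_1,\hat b_2)=(s,-s)+o_p(1).$$

*(b) If $k\ge3$ and $1/\chi=O_p(1)$, then, after relabeling,*
$$(\hat b_1,\dots,\hat b_k)=\frac{\operatorname{sgn}(\chi)\,s}{\sqrt{k-1}}\,(k-1,-1,\dots,-1)+o_p(1).$$

*(c) Without any condition on $\chi$,*
$$\frac{kq}2\log Q_k=-N\log k+\eta'\zeta\,\sqrt N-\frac{k-2}{\sqrt{k-1}}\,|\chi|\,N^{1/4}+o_p(N^{1/4}).$$

Both $s$ and $\chi$ depend on the sample only through $\zeta$. To leading order, a search over exponentially many assignments thus returns coefficients determined by the sampling error of the pooled IV regression. Their spread depends neither on $k$ nor on the weighting matrices.

**Remark (Computation).** Theorems 2–4 concern the global minimizer, which is how the estimator is defined. A local search that stops at a polynomially small objective value is covered only by Theorem 1. Theorem 3 may also require a large $N$ to become visible, since $\log3/3-\log2/2\approx0.02$.

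## 5 A Gaussian example

Let $d=1$, $z_{it}\sim\mathcal N(0,I_m)$, and $\Pi\ne0$. Let $(x_{it}-\Pi'z_{it},u_{it})$ be a nondegenerate centered normal vector independent of $z_{it}$, with all draws i.i.d. over $i$ and $t$. Suppose that the true coefficients are not all equal, $T\to\infty$, and $T=o(N)$. This is an over-identified version of the baseline simulation design of Choi and Okui (2024).

Let $\nu$ and $\nu_3$ be the variance and third central moment of the true coefficients across units. Put $\varepsilon_{it}=y_{it}-x_{it}\beta^*$, and let $\sigma_{\varepsilon\varepsilon},\sigma_{\varepsilon x},\sigma_{xx}$ denote second moments under $\bar E$. Define $\varrho=\sigma_{\varepsilon x}/\sigma_{\varepsilon\varepsilon}$ and $\varsigma=\sigma_{xx}-\varrho\sigma_{\varepsilon x}$. Finally, let $J$ be the Sargan statistic of the pooled two-stage least squares regression, which is asymptotically chi-squared with $q$ degrees of freedom.

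Appendix A.6 verifies the assumptions and shows that
$$s^4=\frac{\nu\sigma_{\varepsilon\varepsilon}}\varsigma J+o_p(1),\qquad
\chi=s^3\nu_3\left(\frac1{6\nu^3}+\frac{\varrho^2\sigma_{xx}}{2\nu^2\varsigma}\right)+o_p(1). \tag{2}$$
With $G=2$, the two estimates are therefore
$$\beta^*\pm\left(\frac{\nu\sigma_{\varepsilon\varepsilon}}{\varsigma}\cdot\frac JN\right)^{1/4}+o_p(N^{-1/4}).$$
With $G\ge3$ and $\nu_3$ bounded away from zero, the estimator reports three groups of nearly equal size. Two have the same coefficient up to $o_p(N^{-1/4})$. The third lies on the side toward which the true coefficients are skewed.

## 6 Conclusion

Under over-identification, the naïve GMM estimator is consistent for the average coefficient, at rate $N^{-1/4}$. Its groups are asymptotically unrelated to the true ones, and the differences between them serve to absorb sampling error in the over-identifying moments. A negligible minimized objective value, together with apparently significant group differences, is therefore not evidence that groups have been found.

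Several cases remain open. For $d>1$ we obtain the exact rate but not the limit distribution. For $k\ge3$ and $\chi\to_p0$ we obtain the spread of the estimates but not their arrangement. We have not treated designs that violate Assumption 2, or the objective function that pools all groups into one moment vector.

## References

Achlioptas, D., and Y. Peres (2004). The threshold for random $k$-SAT is $2^k\log2-O(k)$. *Journal of the American Mathematical Society* 17.

Akgun, O., and R. Okui (2025). Robust inference methods for latent group panel models under possible group non-separation. arXiv:2511.18550.

Barvinok, A., and J. Hartigan (2010). Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes. *Advances in Applied Mathematics* 45.

Bonhomme, S., and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. *Econometrica* 83.

Choi, J., and R. Okui (2024). Latent group structure in linear panel data models with endogenous regressors. arXiv:2405.08687.

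Costello, K. (2009). Balancing Gaussian vectors. *Israel Journal of Mathematics* 172.

Dovonon, P., and E. Renault (2013). Testing for common conditionally heteroskedastic factors. *Econometrica* 81.

Hall, A., S. Han, and O. Boldea (2012). Inference regarding multiple structural changes in linear models with endogenous regressors. *Journal of Econometrics* 170.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. *Journal of the Royal Statistical Society B* 80.

Karmarkar, N., R. Karp, G. Lueker, and A. Odlyzko (1986). Probabilistic analysis of optimum partitioning. *Journal of Applied Probability* 23.

Khan, S., T. Komarova, and D. Nekipelov (2026). Random set quantile estimation of partially identified discrete response models. arXiv:2606.02200.

Phillips, P. (1989). Partially identified econometric models. *Econometric Theory* 5.

Sargan, J. (1983). Identification and lack of identification. *Econometrica* 51.

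Schennach, S. (2014). Entropic latent variable integration via simulation. *Econometrica* 82.

Shtarkov, Y. (1987). Universal sequential coding of single messages. *Problems of Information Transmission* 23.

Stock, J., and J. Wright (2000). GMM with weak identification. *Econometrica* 68.

Su, L., Z. Shi, and P. Phillips (2016). Identifying latent structures in panel data. *Econometrica* 84.

Turner, P., R. Meka, and P. Rigollet (2020). Balancing Gaussian vectors in high dimension. *Conference on Learning Theory*.

Wilkins, J. (1944). A note on skewness and kurtosis. *Annals of Mathematical Statistics* 15.

# Appendix A. Proofs of theorems

## A.1 Lemmas

Put $\epsilon=N^{-1/4}$ and $\mu=\bar Ew_i=(M\beta^*,M)$. Let $\Sigma$ be the $r\times r$ second moment matrix of $w_i-\mu$ under $\bar E$, and let
$$f_i=\Sigma^{-1/2}(w_i-\mu).$$
For $f\in\mathbb R^r$, write $\Sigma^{1/2}f=(\dot a,\dot B)$ and $\dot u=\dot a-\dot B\beta^*$. Define the linear maps
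$$Uf=M^+\dot u,\quad U_\perp f=\sqrt TR'\dot u,\quad Vf=M^+\dot B,\quad V_\perp f=\sqrt TR'\dot B .$$
When $d=1$, their values at $f_i$ are the variables of Section 4.3. Multiplying by $M^+$ and by $\sqrt TR'$ shows that $(\mu+\Sigma^{1/2}f)v(\beta^*+b)=0$ if and only if
$$Uf=(I+Vf)b,\qquad U_\perp f=(V_\perp f)b. \tag{3}$$

A *split* $(\pi,\Delta)$ consists of positive shares $\pi_1,\dots,\pi_k$ summing to one and vectors $\Delta_g\in\mathbb R^r$ with $\sum_g\pi_g\Delta_g=0$. Its group means are $\bar w_g=\bar w+\Sigma^{1/2}\Delta_g$. Every $k$-group assignment defines a split. A split is *exact* with coefficients $\beta_g$ if $\bar w_gv(\beta_g)=0$ for all $g$. The *cost* of a split is
$$K(\pi,\Delta)=\sum_g\pi_g\left\{\log(k\pi_g)+\tfrac12\|\Delta_g\|^2-\tfrac16\bar E(\Delta_g'f_i)^3\right\},$$
with $\Delta$ held fixed in the expectation.

Assumptions 1 and 2 are maintained in Lemmas A1, A4, and A5.

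**Lemma A1.** *(a) $\|\Sigma\|\le C$, $\|\Sigma^{-1/2}\|\le C\sqrt T$, and $E\|f_i\|^6\le C$.*

*(b) The maps $U,U_\perp,\sqrt TV,V_\perp$ have bounded norms.*

*(c) Some unit vector $\iota\in\mathbb R^d$ satisfies $\|\Sigma^{-1/2}(M\iota,0)\|\le C$.*

*(d) If $d=1$, the map $(U,U_\perp,\sqrt TV,V_\perp)$ has a bounded inverse. Consequently $\Omega$ and $\Omega^{-1}$ are bounded.*

The next lemma is a local limit theorem of a standard kind.

**Lemma A2.** *Let $e_1,\dots,e_N\in\mathbb R^r$ be independent, with densities and third absolute moments bounded by $C$. Let $c_i\in\{0,1\}^l$ and $H=N^{-1/2}\sum_ic_i\otimes e_i$.*

*(a) If $l$ of the $c_i$ are linearly independent, then $H$ has a density bounded by $C'N^{lr/2}$. This remains true conditionally on the $e_i$ with other indices.*

*(b) Suppose that $l$ linearly independent values are each taken by at least $cN$ of the $c_i$. Then the covariance of $H$ is bounded above and below. Its density differs by $o(1)$ from the normal density with the same mean and covariance, uniformly in the argument and over all such arrays.*

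Let $\mathcal Z$ be the space of arrays $D=(D_1,\dots,D_k)$ of $m\times(d+1)$ matrices with $\sum_gD_g=0$.

**Lemma A3.** *Let $X_gv(\beta_g)=0$ for $g=1,\dots,k$, where $k\ge2$, $\|X_g\|\le CN$, $\|\beta_g\|\le C$, and $\|\beta_g-\beta_h\|\ge1/N$ for $g\ne h$. Suppose that the last $d$ columns of each $X_g$ have smallest singular value at least $2$. For $\delta\in(0,1]$, let*
$$\mathcal E=\Big\{D\in\mathcal Z:\ \|D\|\le1,\ \ \min_{\|b-\beta_g\|\le N^{-3}}\|(X_g+D_g)v(b)\|\le\delta\ \text{ for all }g\Big\}.$$
*The following hold for large $N$.*

*(a) $\operatorname{vol}(\mathcal E)\ge N^{-C'}\delta^{kq}$.*

*(b) Divide the labels into blocks, with $n$ labels lying in blocks of size at least two. If the sum of the $D_g$ over each block is fixed, the resulting section of $\mathcal E$ has volume at most $N^{C'}\delta^{nq}$.*

The last two lemmas connect the cost to the objective function.

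**Lemma A4.** *Let $\gamma$ be a data-dependent $k$-group assignment with $\log\mathcal L(\gamma)\le-N\log k+O_p(\sqrt N)$. Let $(\pi,\Delta)$ be its split, and let $n_{jg}=\#\{i:g_i^0=j,\ g_i=g\}$. Then $n_{jg}/N_j=1/k+O_p(\epsilon)$, $\Delta=O_p(\epsilon)$, and*
$$\log\mathcal L(\gamma)\ge-N\log k+NK(\pi,\Delta)-O_p(1).$$

**Lemma A5.** *Let $k\ge2$. Consider an exact split with shares $1/k$ whose $\Delta_g$ and $\beta_g$ are functions of $\bar w$. Suppose that $\Delta=O_p(\epsilon)$ and that $\min_{g\ne h}\|\beta_g-\beta_h\|\ge1/N$ w.p.a.1. Then*
$$\frac{kq}2\log Q_k\le-N\log k+NK(1/k,\Delta)+o_p(N^{1/4}).$$

## A.2 Proofs of lemmas

### Proof of Lemma A1

A bounded density and a bounded second moment imply $\operatorname{Var}(e_i)\succeq cI$. Hence
$$\Sigma\succeq cT^{-1}I+c(\Theta_j-\mu)(\Theta_j-\mu)'\quad\text{for each }j .$$
It follows that $\|\Sigma^{-1/2}\|\le C\sqrt T$ and $\|\Sigma^{-1/2}(\Theta_j-\mu)\|\le C$, which gives (a).

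Parts (b) and (c) are immediate for bounded $T$, so suppose that $M_j=M$. Since $\bar Ef_if_i'=I$, a linear map is bounded if its values at $f_i$ have bounded mean square. This is clear for $U$. The values of the other three maps are bounded linear functions of $e_i$. For (c), take $\iota$ proportional to the longest $\beta_j^0-\beta^*$ and use $\Theta_j-\mu=(M(\beta_j^0-\beta^*),0)$.

For (d), note that $\dot u=M\,Uf+T^{-1/2}RU_\perp f$ and $\dot B=M\,Vf+T^{-1/2}RV_\perp f$, and apply (a) and (c). The matrix $\Omega$ is a Schur complement in the Gram matrix of $(U,U_\perp,V_\perp)$. ∎

### Proof of Lemma A2

Part (a) is a change of variables, because a nonsingular integer matrix has determinant at least one in absolute value.

For (b), let $\varphi_i$ be the characteristic function of $e_i$. We claim that
$$|\varphi_i(t)|\le\exp\{-c\min(\|t\|^2,1)\}.$$
Indeed, $1-|\varphi_i(t)|^2=E[1-\cos(t'\tilde e)]$, where the symmetrized variable $\tilde e$ has a bounded density and lies in a fixed ball with probability at least $1/2$. The part of that ball on which $t'\tilde e$ is within $a\min(\|t\|,1)$ of $2\pi\mathbb Z$ has volume at most $Ca$. Taking $a$ small proves the claim.

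The characteristic function of $H$ at an $r\times l$ matrix $t$ is $\prod_i\varphi_i(tc_i/\sqrt N)$. Set aside two indices for each of the $l$ independent values. By Plancherel's theorem, the product of these factors has $L^1$ norm at most $CN^{lr/2}$. The product of the remaining factors has modulus at most $\exp\{-c\min(\|t\|^2,N)\}$.

The integral of the modulus over $\|t\|>L$ is therefore at most $Ce^{-cL^2}+o(1)$. On $\|t\|\le L$, after centering, the third moment bound makes the characteristic function uniformly close to the normal one. The covariance bounds follow from $cI\preceq\operatorname{Var}(e_i)\preceq CI$. Fourier inversion completes the proof. ∎

### Proof of Lemma A3

Take $b_g$ within $N^{-3}$ of $\beta_g$, and consider a block of at least two labels. On zero-sum arrays indexed by that block, the map $D\mapsto(D_gv(b_g))_g$ is onto, with singular values in $[c/N,C]$. To see this, note that its adjoint sends $(\lambda_g)$ to the centered version of the array $(\lambda_gv(b_g)')$. Comparing first columns, and then the remaining columns, gives
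$$\|\lambda_g\|\,\|b_g-b_h\|\le C\|\lambda_gv(b_g)'-\lambda_hv(b_h)'\| .$$

(a) We have $\|X_gv(b_g)\|\le CN^{-2}$. The equations $(X_g+D_g)v(b_g)=0$ thus have a solution in $\mathcal Z$ of norm at most $C/N$. For each $(b_g)$, the arrays with $\|D\|\le1$ that satisfy these equations within $\delta$ consequently have volume at least $c\delta^{km}$. The set of such pairs $((b_g),D)$ has volume at least $cN^{-3kd}\delta^{km}$.

For each $D$, the admissible $(b_g)$ have volume at most $C\delta^{kd}$, because the last $d$ columns of $X_g+D_g$ have smallest singular value at least one. Fubini's theorem gives (a).

(b) Cover the ranges of the $n$ relevant $b_g$ by a net of mesh $\delta/N$, with at most $C(N/\delta)^{nd}$ points. Every element of the section satisfies the $nm$ equations within $C\delta$ at some net point. For a given net point, the singular value bound confines it to a set of volume at most $C(N\delta)^{nm}$. ∎

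### Proof of Lemma A4

Using only the dummies in the logit, Pinsker's inequality gives
$$\log\mathcal L(\gamma)+N\log k\ge\tfrac12\sum_jN_j\Big(\sum_g|n_{jg}/N_j-1/k|\Big)^2 .$$
This proves the first claim.

Next use probabilities proportional to $\pi_g\exp(t\Delta_g'f_i)$. Since $\sum_g\pi_g\Delta_g=0$,
$$\log\mathcal L(\gamma)\ge N\sum_g\pi_g\log\pi_g+tN\sum_g\pi_g\|\Delta_g\|^2-\sum_i\log\sum_g\pi_ge^{t\Delta_g'f_i}. \tag{4}$$
By Hoeffding's lemma, the $i$th logarithm is at most $\frac12t^2\sum_g(\Delta_g'f_i)^2$. W.p.a.1, $\pi_g\ge1/(2k)$ and $N^{-1}\sum_if_if_i'\preceq2I$. Taking $t=1/(4k)$ yields
$$\log\mathcal L(\gamma)+N\log k\ge N\sum_g\|\Delta_g\|^2/(16k^2).$$
Hence $\Delta=O_p(\epsilon)$.

Finally take $t=1$. Whenever $\sum_g\pi_gx_g=0$,
$$\log\sum_g\pi_ge^{x_g}=\sum_g\pi_g\left(\tfrac12x_g^2+\tfrac16x_g^3\right)+O\big(\max_g|x_g|^4\big). \tag{5}$$
The second and third sample moments of $f_i$ are within $O_p(N^{-1/2})$ of their expectations, and $N\epsilon^4=1$. Substituting (5) into (4) proves the last claim. ∎

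### Proof of Lemma A5

We draw assignments at random, tilted toward the given split, and show by a second moment argument that some draw comes exponentially close to an exact fit.

**Step 1: Conditioning.** Let $Y_j=N^{-1/2}\sum_{g_i^0=j}e_i$. The split is a function of $Y=(Y_j)$. Fix a value $y$ for which $\|y\|\le C_1$, $\|\Delta\|\le C_1\epsilon$, and the separation condition holds. Such values have probability arbitrarily close to one when $C_1$ and $N$ are large. All estimates below are uniform over them. By Lemma A2, the density of $Y$ at $y$ is at least $c$.

**Step 2: The tilt.** Put $F_i=(1,f_i')'$ and $\xi_g=(0,\Delta_g')'$. On zero-sum arrays $\lambda=(\lambda_g)$, use the inner product $\langle\lambda,\xi\rangle=k^{-1}\sum_g\lambda_g'\xi_g$. Define
$$\ell_i=\log\Big(k^{-1}\sum_ge^{\lambda_g'F_i}\Big),\qquad p_{ig}=k^{-1}e^{\lambda_g'F_i-\ell_i},\qquad\psi(\lambda)=\bar E\ell_i .$$
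The convex function $\psi$ has gradient $(\bar E[(kp_{ig}-1)F_i])_g$. Its Hessian at zero is the identity, and its third derivatives are bounded. Thus $\nabla\psi(\lambda)=\xi$ has a solution $\lambda=\xi+O(\epsilon^2)$, which we now fix.

This solution maximizes $\langle\cdot,\xi\rangle-\psi$. Evaluating instead at $\xi$ changes the value by $O(\epsilon^4)$, so (5) gives
$$\Lambda:=\langle\lambda,\xi\rangle-\psi(\lambda)=K(1/k,\Delta)+O(1/N).$$

Given the data, draw two independent assignments $\gamma$ and $\tilde\gamma$, with independent labels having probabilities $p_{ig}$. We treat $\lambda$ as a constant in this joint law and condition on $Y=y$ by dividing densities. Null sets cause no difficulty, since rounding $\lambda$ to a grid of mesh $N^{-2}$ changes none of the estimates.

We have $|kp_{ig}-1|\le C\epsilon\|F_i\|$. Hence $E[p_{ig}p_{ih}]=k^{-2}+O(\epsilon)$. Conditionally on $\gamma$, or on $(\gamma,\tilde\gamma)$, the $e_i$ are independent with bounded densities and third moments. Their means are $O(\epsilon)$, and their covariances are within $O(\epsilon)$ of the unconditional ones.

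**Step 3: The target.** Round $\sum_{g_i^0=j}Ep_{ig}$ to integers $n_{jg}$ with $\sum_gn_{jg}=N_j$. Let $\mathcal A$ be the set of assignments with these counts. In each true group, the pairs $(g_i,\tilde g_i)$ are i.i.d. and asymptotically uniform on $k^2$ values. The lattice local limit theorem, applied to the two vectors of counts within $O(1)$ of their means, gives
$$P_0:=\Pr(\gamma\in\mathcal A)\ge N^{-C},\qquad \Pr(\gamma,\tilde\gamma\in\mathcal A)=(1+o(1))P_0^2 .$$

Let $D_g(\gamma)$ be $N^{-1/2}\sum_i(\mathbf 1\{g_i=g\}-1/k)e_i$ minus its expectation, and put $X_g=N\bar w_g/k$. The equation $\nabla\psi(\lambda)=\xi$ implies that, for $\gamma\in\mathcal A$, each group has $N/k+O(1)$ units and
$$S_g(\gamma)=X_g+\Xi_g+\sqrt{N/T}\,D_g(\gamma).$$
Here $\Xi\in\mathcal Z$ is a bounded rounding error that does not depend on $\gamma$.

Since $\bar w_g=\mu+O(\epsilon)$, the $X_g$ satisfy the conditions of Lemma A3. Apply that lemma with $\delta$ defined by
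$$kq\log\delta=-N\log k+N\Lambda+C_0(\log N+\epsilon\sqrt T), \tag{6}$$
where $C_0$ is a large constant. Let $\mathcal E^*=\sqrt{T/N}(\mathcal E-\Xi)$. This set is bounded, and its volume $\upsilon$ is at least $N^{-C}\delta^{kq}$.

Call $\gamma$ a *success* if $\gamma\in\mathcal A$ and $D(\gamma)\in\mathcal E^*$. The existence of a success implies $Q_k\le k\delta^2$. Let $Z$ be the probability of success given the data. Because $\epsilon\sqrt T=o(N^{1/4})$, it suffices to prove that $\Pr(Z>0\mid y)\to1$.

**Step 4: Typical pairs.** Call $(\gamma,\tilde\gamma)$ *regular* if every count $\#\{i:g_i^0=j,\ g_i=g,\ \tilde g_i=h\}$ is within $N^{2/3}$ of its expectation.

Given the pair, the mean of $(Y,D(\gamma),D(\tilde\gamma))$ is affine in these counts. Its slopes are $O(\epsilon N^{-1/2})$, and it vanishes at the expected counts. For regular pairs it is therefore $o(1)$. The covariance is within $o(1)$ of its unconditional value at $\lambda=0$, under which the three components are uncorrelated. The same statements hold for $(Y,D(\gamma))$ given $\gamma\in\mathcal A$.

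Let $\Phi$ be the centered normal law on $\mathcal Z$ with the covariance of $D(\gamma)$ at $\lambda=0$. Lemma A2(b) yields
$$E[Z\mid y]=(1+o(1))P_0\Phi(\mathcal E^*)\ge N^{-C}\upsilon .$$
Now $E[Z^2\mid y]$ is the conditional probability that both draws succeed. By the same lemma, regular pairs contribute at most $(1+o(1))P_0^2\Phi(\mathcal E^*)^2$. By Chebyshev's inequality, it remains to show that the other pairs contribute $o(P_0^2\upsilon^2)$.

**Step 5: Other pairs of distinct partitions.** For $\gamma,\tilde\gamma\in\mathcal A$, join a group of $\gamma$ to a group of $\tilde\gamma$ whenever they intersect. All groups have $N/k+O(1)$ units, so each component of this graph contains equally many groups from the two assignments.

A linear relation among the indicators of the true groups and of the two assignments has the form
$$\omega(g_i)-\tilde\omega(\tilde g_i)=\omega^0(g_i^0)\quad\text{for all }i .$$
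Every true group contains all labels under both assignments, so $\omega^0\equiv\max\omega-\max\tilde\omega$. It follows that $\omega$ and $\tilde\omega$ are constant on components. The indicators thus become linearly independent after we delete one group of $\gamma$, and one group of $\tilde\gamma$ from each component.

By Lemma A2(a), the retained coordinates of $(Y,D(\gamma),D(\tilde\gamma))$ have density at most $N^C$ given the pair. The sums of $D(\tilde\gamma)$ over components are determined by $(Y,D(\gamma))$.

Suppose first that the graph is connected and the pair is not regular. By Hoeffding's inequality, such pairs have probability at most $Ce^{-2N^{1/3}}$. They contribute at most $N^Ce^{-2N^{1/3}}\upsilon^2$, which is negligible.

Suppose next that the graph is disconnected and that exactly $n\ge2$ groups of $\tilde\gamma$ are not groups of $\gamma$. Given $\gamma$, there are at most $C(k-1)^{nN/k}$ such $\tilde\gamma$, each with conditional probability $k^{-N}e^{o(N)}$. By Lemma A3(b), they contribute at most
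$$e^{o(N)}(k-1)^{nN/k}k^{-N}\,\upsilon\,\delta^{nq}.$$
By (6), $\delta^q=k^{-N/k}e^{o(N)}$ and $\upsilon\ge k^{-N}e^{-o(N)}$. The ratio of the last display to $P_0^2\upsilon^2$ is thus at most $e^{o(N)}(1-1/k)^{nN/k}$, which tends to zero.

**Step 6: Equal partitions.** In the remaining case, $\tilde\gamma=\sigma\circ\gamma$ for a permutation $\sigma$ of the labels. Given the data and $\gamma$, this event has log probability
$$-N\log k+\sum_g\lambda_{\sigma(g)}'\sum_{g_i=g}F_i-\sum_i\ell_i .$$
If $\gamma$ succeeds, then $\|S_g(\gamma)-X_g\|\le1$, and so
$$\sum_{g_i=g}F_i=\sum_iE[p_{ig}F_i]+\frac Nk(0,\bar f')'+O(\sqrt T).$$
The middle term drops out because $\sum_g\lambda_g=0$. Since $p_{ig}$ is increasing in $\lambda_g'F_i$, the rearrangement inequality gives $\sum_gp_{ig}\lambda_{\sigma(g)}'F_i\le\sum_gp_{ig}\lambda_g'F_i$. The log probability is consequently at most
$$-N\log k+N\langle\lambda,\xi\rangle+C\epsilon\sqrt T-\sum_i\ell_i .$$

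We have $0\le\ell_i\le C\epsilon^2\|F_i\|^2$ and $Ee^{-\ell_i}\le\exp(-E\ell_i+E\ell_i^2/2)$. Hence every fixed set $\mathcal I$ of $kG^0$ units satisfies
$$E\exp\Big(-\sum_{i\notin\mathcal I}\ell_i\Big)\le Ce^{-N\psi(\lambda)}.$$
Given $\gamma\in\mathcal A$, let $\mathcal I$ contain the first unit of each cell $(j,g)$. Discard the $\ell_i$ of these units, and apply Lemma A2(a) conditionally on the other units. Summing over the at most $N^{kG^0}$ possible sets $\mathcal I$ gives
$$E\big[\mathbf 1\{\gamma\text{ succeeds}\}e^{-\sum_i\ell_i}\mid y\big]\le N^C\upsilon e^{-N\psi(\lambda)}.$$
Equal partitions therefore contribute at most $N^C\upsilon\exp(-N\log k+N\Lambda+C\epsilon\sqrt T)$. By (6), this is $o(P_0^2\upsilon^2)$ when $C_0$ is large. ∎

## A.3 Proof of Theorem 1

We first show that, for any regressor values of fixed dimension, the maximized logit likelihoods of all label sequences sum to at most $N^C$.

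A logit label can be generated by maximizing over $g$ a linear index plus an independent Gumbel variable. Fix the Gumbel variables. The label sequence is then determined by the signs of at most $Nk^2$ affine functions of the logit parameter. The parameter has fixed dimension, so at most $N^C$ sequences occur as it varies. The maximized likelihood of a sequence is at most the probability that it is among those that occur. Summing over sequences proves the claim.

For a $k$-group assignment $\gamma$, let $\mathcal I$ list the first unit of each group. Let $\mathcal L_{\mathcal I}(\gamma)\ge\mathcal L(\gamma)$ be the maximized likelihood with those units omitted. Conditionally on the other units, $\mathcal L_{\mathcal I}(\gamma)$ is fixed, and the $S_g(\gamma)$ are independent with densities at most $CT^{r/2}$.

Consider the matrices $(a,B)$ of norm at most $N^2$ for which $a$ is within $\delta$ of the column space of $B$. Integrating first over $a$ shows that they have volume at most $N^C\delta^q$. Taking $\delta^{kq}=N^{-C_0}\mathcal L_{\mathcal I}(\gamma)$, we obtain
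$$\Pr\Big(\min_\beta Q(\beta,\gamma)^{kq/2}\le N^{-C_0}\mathcal L_{\mathcal I}(\gamma),\ \ \sum_i\|w_i\|\le N^2\Big)\le N^{C-C_0}E\mathcal L_{\mathcal I}(\gamma).$$
Sum first over the assignments with a given $\mathcal I$, and then over the at most $N^k$ lists. The total tends to zero for large $C_0$. Finally, $\sum_i\|w_i\|\le N^2$ w.p.a.1. ∎

## A.4 Proofs of Theorems 2 and 3

We begin with a family of exact splits. Call $\tau\in\mathbb R^k$ a *pattern* if $\sum_g\tau_g=0$ and $k^{-1}\sum_g\tau_g^2=1$. Given a pattern, $\tilde\beta\in\mathbb R^d$, and $\theta\in\mathbb R^d\setminus\{0\}$, put $\tilde u=\bar wv(\tilde\beta)$ and
$$\beta_g=\tilde\beta+\tau_g\theta,\qquad\bar B_g=\bar B+\tau_g\frac{\tilde u\theta'}{\|\theta\|^2},\qquad\bar w_g=(\bar B_g\beta_g,\bar B_g). \tag{7}$$
The $\bar w_g$ average to $\bar w$, so (7) is an exact split with equal shares. It satisfies
$$(\bar w_g-\bar w)v(\tilde\beta)=\tau_g\bar B\theta+(\tau_g^2-1)\tilde u. \tag{8}$$

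Choose a pattern with distinct entries, $\tilde\beta=\beta^*$, and $\theta=\epsilon\iota$. Since $\bar w-\mu=O_p(\epsilon^2T^{-1/2})$, equations (7) and (8) give
$$\bar w_g-\bar w=\epsilon\tau_g(M\iota,0)+O_p(\epsilon T^{-1/2}).$$
By Lemma A1, $\Delta=O_p(\epsilon)$. Lemma A5 gives the upper bound in Theorem 2(a). Theorem 1 and $\mathcal L\ge k^{-N}$ give the lower bound.

Theorem 1 also shows that $\log\mathcal L(\hat\gamma)\le-N\log k+O_p(\sqrt N)$. Lemma A4 then yields (b), together with $\hat\Delta=O_p(\epsilon)$.

The minimized objective function is exponentially small. Therefore (3) holds, up to exponentially small errors, at $f=\bar f+\hat\Delta_g$ and $b=b_g:=\hat\beta_g-\beta^*$. Since $\bar f=O_p(\epsilon^2)$, the first equation gives (c).

For (d), average the second equation of (3) with weights $\hat\pi_g$, and use $U_\perp\bar f=\epsilon^2\zeta$. With $\bar b=\sum_g\hat\pi_gb_g$,
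$$\epsilon^2\zeta=\sum_g\hat\pi_g(V_\perp\hat\Delta_g)(b_g-\bar b)+O_p(\epsilon^3).$$
Thus $\|\zeta\|\le O_p(1)\,\epsilon^{-1}\max_g\|b_g-\bar b\|+o_p(1)$, which proves (d).

For Theorem 3, Theorem 1 gives $Q_1\ge N^{-C}$ w.p.a.1. For $k\ge2$, we have shown that $N^{-1}\log Q_k\to_p-2\log k/(kq)$. The weighting matrices alter these logarithms by $O(\log N)$. The unique maximizer of $\log k/k$ on $\{1,\dots,G\}$ is $\min(G,3)$. ∎

## A.5 Proof of Theorem 4

**Step 1: A quadratic identity.** Let $t_*=\bar E[\phi_if_i]$. Then $t_*'f_i=\phi_i$ and
$$Ut_*=s,\qquad U_\perp t_*=0,\qquad V_\perp t_*=\zeta/s,\qquad Vt_*=\bar E[V_i\phi_i].$$
The definition of $s$ gives $\eta'\zeta=\rho'\zeta+\alpha s^2$. For $t\in\ker U_\perp$, it follows that
$$t_*'t=(s,\zeta'/s)\,\Omega^{-1}\begin{pmatrix}Ut\\V_\perp t\end{pmatrix}=\frac{\eta'\zeta}s\,Ut+s\,\eta'V_\perp t .$$
In particular, $\|t_*\|^2=2\eta'\zeta$. Writing $\mathcal B(t)=(V_\perp t)(Ut)$ and expanding the square, we obtain
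$$\tfrac12\|t\|^2=\eta'\mathcal B(t)+\tfrac12\|t-(Ut/s)t_*\|^2,\qquad t\in\ker U_\perp. \tag{9}$$

**Step 2: Expansion of the cost.** Consider a split with $\Delta=O_p(\epsilon)$ that is exact up to exponentially small errors. Eliminating $b$ from (3) gives, at $f=\bar f+\Delta_g$,
$$U_\perp f=(V_\perp f)(Uf)(1-Vf)+O_p(\epsilon^4). \tag{10}$$
Write $\Delta_g=\epsilon t_g+\epsilon^2n_g$, with $t_g\in\ker U_\perp$ and $n_g$ orthogonal to that kernel. Both arrays have $\pi$-weighted mean zero. Let $U_\perp^+$ be the Moore–Penrose inverse of $U_\perp$. By (10),
$$n_g=U_\perp^+\{\mathcal B(t_g)-\zeta\}+O_p(\epsilon).$$

Now average (10) with weights $\pi_g$. Terms on its right side that are linear in $\Delta_g$ or $t_g$ cancel, leaving
$$\zeta=\sum_g\pi_g\{\mathcal B(t_g)+\epsilon\,\mathcal C(t_g)\}+O_p(\epsilon^2), \tag{11}$$
where
$$\mathcal C(t)=(V_\perp t)\,UU_\perp^+\mathcal B(t)+(Ut)\,V_\perp U_\perp^+\mathcal B(t)-(Vt)\,\mathcal B(t).$$

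Define the cubic form $\mathcal P(t)=\eta'\mathcal C(t)+\frac16\bar E(t'f_i)^3$. Since $UU_\perp^+=\Gamma_1$, $V_\perp U_\perp^+=\Gamma_2$, and $\mathcal B(t_*)=\zeta$, we have $\mathcal P(t_*)=\chi$. Using $\|\Delta_g\|^2=\epsilon^2\|t_g\|^2+O_p(\epsilon^4)$ with (9) and (11) gives
$$\frac{K(\pi,\Delta)}{\epsilon^2}=\eta'\zeta+\frac1{\epsilon^2}\sum_g\pi_g\log(k\pi_g)+\frac12\sum_g\pi_g\Big\|t_g-\frac{Ut_g}st_*\Big\|^2-\epsilon\sum_g\pi_g\mathcal P(t_g)+O_p(\epsilon^2). \tag{12}$$
The second and third terms on the right are nonnegative.

**Step 3: Upper bound.** Fix a pattern $\tau$ with distinct entries, and let $m_3(\tau)=k^{-1}\sum_g\tau_g^3$. In (7), take $\theta=s\epsilon$ and choose $\tilde\beta$ so that $M^+\tilde u=\epsilon^2sVt_*$.

Both $\tilde\beta-\beta^*$ and $\tilde u$ are then $O_p(\epsilon^2T^{-1/2})$, and $\sqrt TR'\tilde u=\epsilon^2\zeta+O_p(\epsilon^4)$. Equations (7) and (8) give $V\Delta_g=\epsilon\tau_gVt_*$ exactly, and
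$$(U\Delta_g,\ U_\perp\Delta_g,\ V_\perp\Delta_g)=\epsilon\tau_g(s,\ 0,\ \zeta/s)+O_p(\epsilon^2).$$
By Lemma A1(d), $\Delta_g=\epsilon\tau_gt_*+O_p(\epsilon^2)$. Lemma A5 and (12) now yield
$$\frac{kq}2\log Q_k\le-N\log k+\eta'\zeta\sqrt N-\chi m_3(\tau)N^{1/4}+o_p(N^{1/4}).$$

We recall the largest possible value of $m_3$ (Wilkins, 1944). Put $a=\sqrt{k-1}$. By the Cauchy–Schwarz inequality, every pattern has $\tau_g\le a$. Hence $\sum_g(\tau_g-a)(\tau_g+1/a)^2\le0$, that is,
$$m_3(\tau)\le m_3^*:=a-\frac1a=\frac{k-2}{\sqrt{k-1}} .$$
Equality holds exactly at the permutations of $\tau^*=(a,-1/a,\dots,-1/a)$.

Patterns with distinct entries approximate both $\tau^*$ and $-\tau^*$, and $\chi=O_p(1)$. Therefore
$$\frac{kq}2\log Q_k\le-N\log k+\eta'\zeta\sqrt N-|\chi|m_3^*N^{1/4}+o_p(N^{1/4}). \tag{13}$$

**Step 4: The estimator.** Theorem 1 and Lemma A4 give
$$\frac{kq}2\log Q_k\ge-N\log k+NK(\hat\pi,\hat\Delta)-O_p(\log N). \tag{14}$$
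Apply (12) to the estimator, and put $\hat\tau_g=U\hat t_g/s$. Comparing (13) with (14) shows that
$$\sum_g\hat\pi_g\|\hat t_g-\hat\tau_gt_*\|^2=O_p(\epsilon).$$
Thus $\hat t_g=\hat\tau_gt_*+o_p(1)$. Equation (11) then gives $\sum_g\hat\pi_g\hat\tau_g^2=1+o_p(1)$. Moreover, $\sum_g\hat\pi_g\hat\tau_g=0$ and $\hat\pi_g\to_p1/k$, so $\hat\tau$ is within $o_p(1)$ of a pattern. The first equation of (3) gives $\hat b_g=s\hat\tau_g+O_p(\epsilon)$. This proves (a).

Next, $\sum_g\hat\pi_g\mathcal P(\hat t_g)=\chi m_3(\hat\tau)+o_p(1)\le|\chi|m_3^*+o_p(1)$. Hence (12) and (14) give the reverse of (13), which proves (c).

The same comparison shows that $\chi m_3(\hat\tau)=|\chi|m_3^*+o_p(1)$. If $1/\chi=O_p(1)$, then $m_3(\operatorname{sgn}(\chi)\hat\tau)\to_pm_3^*$. The set of patterns is compact, so $\operatorname{sgn}(\chi)\hat\tau$ approaches the set of permutations of $\tau^*$. This proves (b). ∎

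## A.6 Calculations for the Gaussian example

Assumption 2 holds with $M_j=\Pi$. The sixth moments of $e_i$ are bounded by Rosenthal's inequality.

For the density, the inner product of $t\in\mathbb R^{2m}$ with $z_{it}(y_{it},x_{it})$ is a quadratic form in a nondegenerate normal vector. It has an eigenvalue of modulus at least $c\|t\|$. The characteristic function of $e_i$ is therefore bounded in modulus by $(1+c\|t\|^2/T)^{-T/4}$. This bound decreases in $T$ and is integrable once $T>4m$. Assumption 1(c) follows.

The vector $R'z_{it}$ is standard normal and independent of $(\Pi'z_{it},x_{it},y_{it})$. Consequently $\Gamma_1=0$, $\Gamma_2=\varrho I$, $\rho=0$, and $A=I/\varsigma$. Put $\dot\beta_i=\beta^0_{g_i^0}-\beta^*$. Both $U_i-\dot\beta_i$ and $V_i$ have $L^6$ norms of order $T^{-1/2}$, so $\alpha=1/\nu+o(1)$. The usual expansion of the Sargan statistic is $J=\|\zeta\|^2/\sigma_{\varepsilon\varepsilon}+o_p(1)$. This gives the first formula in (2).

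Since $\eta'\zeta=\alpha s^2$, the first term of $\chi$ is $\varrho s^3/\nu+o_p(1)$. For the second term,
$$\phi_i=s\alpha U_i+\zeta'\tilde V_{\perp i}/(s\varsigma).$$
Given $(\Pi'z_{it},x_{it},y_{it})_{t\le T}$, the vector $\tilde V_{\perp i}$ is centered normal with covariance $T^{-1}\sum_t(x_{it}-\varrho\varepsilon_{it})^2I$. Hence
$$\bar E\phi_i^3=s^3\left\{\frac{\nu_3}{\nu^3}+\frac3{\nu^2\varsigma}\bar E\big[\dot\beta_i(x_{it}-\varrho\varepsilon_{it})^2\big]\right\}+o_p(1).$$
Substituting $\varepsilon_{it}=\dot\beta_ix_{it}+u_{it}$ shows that the last expectation equals $-2\varrho\nu\varsigma+\varrho^2\sigma_{xx}\nu_3$. The two terms in $\varrho s^3/\nu$ cancel in $\chi$, which gives the second formula in (2). ∎
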